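\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Hn}{\mathcal H_\nu}
\newcommand{\Ni}{\mathcal N_\infty}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\z}{\mathbf z}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{trace}}

\title{Optimal Rates for Nystr\"om Subsampling in Misspecified\\
Covariate Shift Adaptation without Target Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression under covariate shift when the regression function lies
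outside the reproducing kernel Hilbert space, is regular only with respect to
the target distribution, and the Radon--Nikodym derivative is unknown. For
smoothness exponents $\gamma,r\in(0,1/2)$ of the regression function and the
kernel, Myleiko, Solodky and Semenov obtained the error $n^{-\gamma/(2-2r)}$
from $n$ labeled pairs and more than $n^2$ further unlabeled points. Under the
same conditions we construct a polynomial-time Nystr\"om estimator that uses the
labeled source sample alone and has the error $n^{-\gamma/(2\gamma+1-2r)}$. This
exponent is optimal. For derivatives outside the kernel space we determine the
minimax rate of source-only estimators up to a logarithm. This gives the
smoothness threshold below which information about the target is indispensable.
\end{abstract}

\section{Introduction}

Our aim is to find the best accuracy of kernel regression under covariate shift
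in the misspecified case, and to decide whether unlabeled data are needed to
reach it.

Under covariate shift a predictor is trained on inputs from a source measure
$\rho_S$ and evaluated on inputs from a target measure $\rho_T$. The usual
correction weights the observations by $\beta=d\rho_T/d\rho_S$. If $\beta$ is
bounded and the regression function $f_q$ belongs to the reproducing kernel
Hilbert space (RKHS) on the whole source domain, the weights can be omitted
\cite{MPW,DV}. Under misspecification, unweighted Tikhonov regularization may
converge to the wrong function \cite{Gog}. For known bounded weights, optimal
rates in part of the misspecified range are proved in \cite{LG}. Unknown weights
are estimated from additional samples in \cite{Giz,LFSG}, and the method of
\cite{YW} uses a target sample directly. Nystr\"om subsampling is analyzed in
\cite{RCR,LMP} without a shift and in \cite{DV} with one.

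The closest work is that of Myleiko, Solodky and Semenov \cite{MSS}, who treat
misspecification, subsampling and unknown weights together. They impose source
conditions on $f_q$, on the kernel and on $\beta$, with exponents $\gamma$, $r$
and $\eta$ on the power scale. Put $s=1-2r$. Their main result
\cite[Theorem 5.4, Corollary 5.5 and Remark 1]{MSS} compares with
Corollary~\ref{cor} below as follows.
\begin{center}
\begin{tabular}{lcc}
 & error in $L_{2,\rho_T}$ & additional points from each domain\\ \hline
\cite{MSS} & $n^{-\gamma/(1+s)}$ & $n^{(1+\eta-r)/\eta}\ge n^{2+s}$\\
this paper & $n^{-\gamma/(2\gamma+s)}$ & none
\end{tabular}
\end{center}
The new rate is faster for every $\gamma<1/2$, and it cannot be improved even if
both marginals are known. The difficulty is that $f_q$ is regular only with
respect to $\rho_T$. It is arbitrary where $\beta$ vanishes, and the estimator is
not told where this happens. We therefore leave the Tikhonov scheme; by
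Section~\ref{sec:ex}, no source-only estimator with values in the RKHS can
succeed. We also allow $\beta$ to have any smoothness $\sigma\le1/2$, where
$\sigma=1/2$ corresponds to the RKHS. The source sample suffices for the optimal
rate if $\sigma>2\gamma s/(2\gamma+s)$, and it does not suffice below this value.

The idea of one predictor serving many unseen targets is due to Kim et al.\
\cite{Kim}; see also \cite{YL}. Testing residuals against products of weights and
hypotheses appears in \cite{KP}. Related multi-group guarantees are obtained from
online learning in \cite{BL,TH}, and with fast rates for finite and VC classes in
\cite{Sun}. Our forecasts are produced by defensive forecasting \cite{VTS}, in
the supermartingale form of \cite{CKZV} and with Gaussian mixtures as in
\cite{Vovk,CZ}. What we add is a weighted product of Nystr\"om features whose
capacity has the same order as that of the original kernel, the resulting optimal
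rate in polynomial time, and the threshold.

Section 2 describes the problem and the method, and Section 3 collects
assumptions and lemmas. The main theorem is proved in Section 4. Section 5
contains the lower bounds and the threshold, and Section 6 gives two examples.
The remaining proofs are in the appendices.

\section{Problem Settings}

Let $X\subset\mathbb R^d$ be a Borel set. The sample $\z=\{(x_i,y_i)\}_{i=1}^n$
is drawn i.i.d.\ from $\rho(y|x)\rho_S(x)$. The target distribution is
$\rho(y|x)\rho_T(x)$, where $d\rho_T=\beta\,d\rho_S$. We write $\|\cdot\|_S$ and
$\|\cdot\|_T$ for the norms of $L_{2,\rho_S}$ and $L_{2,\rho_T}$. The excess
target risk of $f$ equals $\|f-f_q\|_T^2$, where $f_q(x)=\int y\,d\rho(y|x)$.

Let $K$ be a continuous kernel with RKHS $\HK$ and norm $\|\cdot\|_K$, and let
$K_x=K(\cdot,x)$. As in \cite{MSS}, the outputs and the kernel are bounded. We
scale them so that $|y|\le1$ and $K(x,x)\le1$. The inclusions of $\HK$ into
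$L_{2,\rho_S}$ and $L_{2,\rho_T}$ are $J_S$ and $J_T$, and $\Sigma=J_S^*J_S$.

\medskip\noindent\textbf{Source condition.}
Let $\mathcal F$ consist of the nondecreasing functions $\varphi:[0,1]\to[0,1]$
with $\varphi(1)=1$ and $\varphi^2$ concave. For $0<\lambda\le1$ and $0\le t\le1$
they satisfy
\begin{equation}\label{index}
\lambda\le\varphi^2(\lambda),\qquad
\frac{\lambda\varphi^2(t)}{\lambda+t}\le\varphi^2(\lambda).
\end{equation}
Let $J$ be either inclusion, $g=\varphi(JJ^*)\mu$ and
$g_\lambda=(\lambda I+J^*J)^{-1}J^*g$. By the spectral theorem and \eqref{index},
\begin{equation}\label{tikh}
\|g-Jg_\lambda\|^2+\lambda\|g_\lambda\|_K^2
=\lambda\langle g,(\lambda I+JJ^*)^{-1}g\rangle\le\varphi^2(\lambda)\|\mu\|^2 .
\end{equation}

\medskip\noindent\textbf{Effective dimension.}
We measure capacity with respect to the source measure, by
\[
\Ni(\lambda)=\sup_{x\in X}\langle K_x,(\lambda I+\Sigma)^{-1}K_x\rangle_K .
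\]

\medskip\noindent\textbf{Nystr\"om subsampling.}
Let $\z^\nu$ consist of the last $\nu$ inputs of $\z$, and put
$\hS=\nu^{-1}\sum_{x\in\z^\nu}\langle\cdot,K_x\rangle_K K_x$. Fix an integer
$L\ge1$, the cut-off $\alpha=2^{-L}$, and numbers
$1=\omega_1\ge\dots\ge\omega_L>0$. Let $P_l$ be the spectral projection of $\hS$
for the interval $(2^{-l},2^{-l+1}]$, and set
\[
P=\sum_{l=1}^LP_l,\qquad \Omega=\sum_{l=1}^L\omega_lP_l,\qquad \Hn=P\HK .
\]
The space $\Hn$ lies in the span of the $K_x$, $x\in\z^\nu$, and these operators
are obtained by diagonalizing the kernel matrix of $\z^\nu$. To an input $x$ and
a tentative forecast $p\in[-1,1]$ we assign the feature
\begin{equation}\label{feature}
\Phi(x,p)=\Omega^{1/2}K_x\otimes(PK_x,\,p)\in\Hn\otimes(\Hn\oplus\mathbb R).
\end{equation}

\medskip\noindent\textbf{Forecasting rule.}
Let $\Pi$ be a nonzero measure of mass at most one on a set of parameters
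$\theta$. Let $u_\theta(x,p)$ be test functions, measurable in $(\theta,x)$ and
affine in $p$, and put
\[
\ell_\theta(x,p,y)=u_\theta(x,p)(y-p)-\tfrac12u_\theta(x,p)^2 .
\]
From a block of pairs $(x_t,y_t)$, $t\le n_0$, we build functions
$f_t:X\to[-1,1]$ recursively. Write $p_i=f_i(x_i)$. Let $\Pi_t$ be the
probability measure proportional to
$\exp\{\sum_{i<t}\ell_\theta(x_i,p_i,y_i)\}\,d\Pi(\theta)$, and let
\[
F_t(x,p,y)=\int e^{\ell_\theta(x,p,y)}\,d\Pi_t(\theta).
\]
To find $f_t(x)$, start from $[a,b]=[-1,1]$. While $F_t(x,b,-1)>1+1/n_0$, take the
midpoint $c$; replace $b$ by $c$ if $F_t(x,c,1)\le1$, and replace $a$ by $c$
otherwise. The final $b$ is $f_t(x)$. The output of the block is
$\bar f=n_0^{-1}\sum_{t\le n_0}f_t$.

\medskip\noindent\textbf{The estimator.}
We apply the rule with $j_0=\lceil\log_2(1/(\alpha\omega_L))\rceil$ and
\begin{equation}\label{prior}
u_\theta(x,p)=\langle\theta,\Phi(x,p)\rangle,\qquad
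\Pi=\sum_{j=1}^{j_0}2^{-j}\,N\bigl(0,\,2^jn_0^{-1}I\bigr).
\end{equation}
Given $\delta\in(0,1)$, form $k_0=\lceil\log(2/\delta)\rceil$ disjoint blocks of
length $n_0=\lfloor(n-\nu)/k_0\rfloor$ from the first $n-\nu$ pairs. The estimator
$f_{\z}$ is the pointwise median of the $k_0$ block outputs. It involves neither
$\beta$ nor any point drawn from $\rho_T$.

\section{Auxiliary statements and assumptions}

Fix $\varkappa\ge1$. Constants $C,c>0$ depend only on $\varkappa$ and on those of
the exponents $s,\gamma,\eta,\sigma$ that occur in the statement at hand.
Throughout, $w$ denotes a function, unknown to the estimator, such that
\begin{equation}\label{comp}
0\le w\le1,\qquad \varkappa^{-1}w\le\beta\le\varkappa w\qquad\rho_S\text{-a.e.}
\end{equation}

\begin{assumption}\label{Af}
In $L_{2,\rho_T}$ we have $f_q=\varphi(J_TJ_T^*)\mu_q$, where
$\varphi\in\mathcal F$ and $\|\mu_q\|_T\le\varkappa$.
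\end{assumption}

\begin{assumption}\label{AK}
For some $s\in(0,1)$ and all $\lambda\in(0,1]$ we have
$\Ni(\lambda)\le\varkappa\lambda^{-s}$.
\end{assumption}

\begin{assumption}\label{Ab}
Condition \eqref{comp} holds with $w=\psi(\Sigma)\mu_\beta$, where
$\psi\in\mathcal F$ and $\|\mu_\beta\|_K\le1$.
\end{assumption}

Assumptions \ref{Af} and \ref{Ab} follow from those with the same numbers in
\cite{MSS}, on taking for $w$ a multiple of $\beta$. The kernel condition in
\cite{MSS} is $K_x=\zeta(J_T^*J_T)\mu_x$ with $\|\mu_x\|_K\le\hat\varkappa$. Since
$J_T^*J_T\le\varkappa\Sigma$, it gives
\[
\Ni(\lambda)\le\varkappa\sup_x\langle K_x,(\lambda I+J_T^*J_T)^{-1}K_x\rangle_K
\le\varkappa\hat\varkappa^2\,\zeta^2(\lambda)/\lambda .
\]
For $\zeta(t)=t^r$, $0<r<1/2$, this is Assumption~\ref{AK} with $s=1-2r$ and a
larger $\varkappa$. (For $r=1/2$ the space $\HK$ is finite-dimensional, and
Assumption~\ref{Af} with $\varphi(0)=0$ leaves no misspecification.)

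We require the subsample to satisfy
\begin{equation}\label{size}
\alpha\le\|\Sigma\|,\qquad
18\,\Ni(\alpha)\log\frac{16}{\alpha\delta}\le\nu\le\frac n2 .
\end{equation}
By \cite[Proposition 8]{RCR}, for $\alpha\le\|\Sigma\|$ and
$b=\log(4\tr\Sigma/(\alpha\delta'))$, with probability at least $1-2\delta'$,
\[
\|(\alpha I+\Sigma)^{-1/2}(\Sigma-\hS)(\alpha I+\Sigma)^{-1/2}\|
\le\frac{2b(1+\Ni(\alpha))}{3\nu}+\sqrt{\frac{2b\,\Ni(\alpha)}{\nu}} .
\]
Here $\tr\Sigma\le1$ and $\Ni(\alpha)\ge\tr\{\Sigma(\alpha I+\Sigma)^{-1}\}\ge1/2$.
For $\delta'=\delta/4$, condition \eqref{size} bounds the right-hand side by
$1/9+1/3$. So with probability at least $1-\delta/2$,
\begin{equation}\label{event}
\tfrac12(\alpha I+\Sigma)\le\alpha I+\hS\le\tfrac32(\alpha I+\Sigma).
\end{equation}
Condition \eqref{size} also gives $k_0\le\nu\le n/2$, whence
$n_0\ge n/(12\log(2/\delta))$.

Fix numbers $d_0\ge1$ and $d_l\ge6\,\Ni(2^{-l})$, $1\le l\le L$. Under
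Assumption~\ref{AK} we take $d_l=6\varkappa2^{ls}$. The capacity of the features
\eqref{feature} will be expressed by the decreasing function
\[
\D(\tau)=\sum_{l=1}^L\sum_{k=0}^Ld_ld_k
\log\Bigl(1+\frac{\omega_l2^{-l-k}}{\tau}\Bigr),\qquad\tau>0 .
\]

\begin{lemma}\label{Lproj}
Let \eqref{event} hold. Then $\|P_lK_x\|_K^2\le d_l2^{-l}$ for all $x$, and
$\operatorname{rank}P_l\le d_l$. Under Assumption~\ref{Ab} we also have
$\|w-Pw\|_S\le4\sqrt\alpha\,\psi(\alpha)$ and
\begin{equation}\label{B}
\|\Omega^{-1/2}Pw\|_K^2\le
B:=\min\Bigl\{\frac1{\omega_L},\ 6\sum_{l=1}^L\frac{\psi^2(2^{-l})}{\omega_l}\Bigr\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{Lapp}
Let \eqref{comp}, \eqref{event} and Assumption~\ref{Af} hold. For each
$\lambda\in[\alpha,1]$ there is $f^\lambda\in\Hn$, depending on the data only
through $\z^\nu$, with
\[
\int w(f^\lambda-f_q)^2d\rho_S+\lambda(1+\|f^\lambda\|_K)^2\le C\varphi^2(\lambda).
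\]
\end{lemma}

\begin{lemma}\label{Ldet}
Let \eqref{event} hold. For arbitrary points $(x_t,p_t)\in X\times[-1,1]$ put
$A=\sum_{t\le n_0}\Phi(x_t,p_t)\Phi(x_t,p_t)^*$. Then
$\log\det(I+A/(n_0\tau))\le\D(\tau)$ for all $\tau>0$. Under Assumption~\ref{AK},
\begin{equation}\label{geo}
\sum_{k=0}^Ld_k\log(1+2^{-k}/\tau)\le C\tau^{-s},\qquad
\D(\tau)\le C\tau^{-s}\sum_{l=1}^L\omega_l^s .
\end{equation}
\end{lemma}

The next lemma is the basic inequality of defensive forecasting \cite{VTS,CKZV},
in the form we need.

\begin{lemma}\label{Ldef}
The bisection in the forecasting rule terminates, and for any pairs with
$|y_t|\le1$,
\begin{equation}\label{def}
\int\exp\Bigl\{\sum_{t\le n_0}\ell_\theta(x_t,p_t,y_t)\Bigr\}\,d\Pi(\theta)\le e .
\end{equation}
\end{lemma}

\begin{lemma}\label{Lcost}
The value $f_\z(x)$ can be computed from $\z$ with $O(n\nu)$ kernel evaluations
and, up to a factor polynomial in $j_0$ and $\log n$, with
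$O(n\min\{\nu^2,n\}^2)$ real operations.
\end{lemma}

Lemmas \ref{Lproj}--\ref{Lcost} are proved in Appendix~\ref{apA}.

\section{Accuracy estimate without target samples}

\subsection{Main result}

We begin with an oracle inequality that holds for every weight $w$, although the
estimator does not depend on $w$. It rests on the identity
\begin{equation}\label{id}
(f-p)(f_q-p)-\tfrac12(f-p)^2=\tfrac12\bigl[(p-f_q)^2-(f-f_q)^2\bigr].
\end{equation}

\begin{proposition}\label{oracle}
Fix a subsample satisfying \eqref{event}, and let $\bar f$ be the output of one
block for the choice \eqref{prior}. Let $0\le w\le1$ $\rho_S$-a.e., $h,f\in\Hn$ and
$1\le j\le j_0$. Put $R=1+\|f\|_K$ and $\varepsilon=R\|w-h\|_S$. Then
\[
\E\int w(\bar f-f_q)^2d\rho_S\le\int w(f-f_q)^2d\rho_S+4\varepsilon+\varepsilon^2
+2^{-j}R^2\|\Omega^{-1/2}h\|_K^2+\frac{2\D(2^{-j})+8j}{n_0}.
\]
\end{proposition}

\begin{proof}
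The function $G(\theta)=\sum_t\ell_\theta(x_t,p_t,y_t)$ is quadratic with Hessian
$-A$, where $A$ is as in Lemma~\ref{Ldet}. Completing the square gives
\[
\int e^{G}\,dN(0,2^jn_0^{-1}I)=\det\bigl(I+2^jA/n_0\bigr)^{-1/2}
\exp\max_\theta\bigl\{G(\theta)-\tfrac12n_02^{-j}\|\theta\|^2\bigr\}.
\]
By \eqref{def} the left-hand side is at most $2^je$. Hence Lemma~\ref{Ldet}
yields, for every $\theta$ and every realization of the block,
\begin{equation}\label{G}
G(\theta)\le\tfrac12n_02^{-j}\|\theta\|^2+\tfrac12\D(2^{-j})+2j .
\end{equation}
Choose $\theta=\frac12\Omega^{-1/2}h\otimes(f,-1)$. Then
\[
u_\theta(x,p)=\tfrac12h(x)(f(x)-p),\qquad
\|\theta\|^2\le\tfrac14R^2\|\Omega^{-1/2}h\|_K^2 .
\]
We have $|f-p|\le R$, $|f_q-p|\le2$ and $h^2\le2w+2(w-h)^2$. Therefore, at almost
every $x$ and for all $p\in[-1,1]$,
\begin{align*}
\int\ell_\theta(x,p,y)\,d\rho(y|x)
&=\tfrac12h(f-p)(f_q-p)-\tfrac18h^2(f-p)^2\\
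&\ge\tfrac w2\bigl[(f-p)(f_q-p)-\tfrac12(f-p)^2\bigr]-R|w-h|-\tfrac14R^2(w-h)^2 .
\end{align*}
The function $f_t$ is independent of $(x_t,y_t)$. Substituting $p=f_t(x)$,
integrating and using \eqref{id}, we obtain
\[
\frac4{n_0}\,\E\,G(\theta)\ge\frac1{n_0}\sum_t\E\int w(f_t-f_q)^2d\rho_S
-\int w(f-f_q)^2d\rho_S-4\varepsilon-\varepsilon^2 .
\]
The claim follows from \eqref{G} and the convexity of the square.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{Af}, \ref{Ab} and condition \eqref{size} hold, and let $B$
be given by \eqref{B}. With probability at least $1-\delta$,
\begin{equation}\label{gen}
\|f_\z-f_q\|_T^2\le C\inf_{\alpha\le\lambda\le1}\Bigl\{\varphi^2(\lambda)
+\sqrt{\frac\alpha\lambda}\,\psi(\alpha)\varphi(\lambda)
+\Bigl[\D\Bigl(\frac{\lambda}{2B}\Bigr)+\log\frac{2B}\lambda\Bigr]
\frac{\log(2/\delta)}n\Bigr\}.
\end{equation}
If Assumption~\ref{AK} also holds and $\omega_l=l^{-2/s}$, the expression in
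square brackets can be replaced by $B^s\lambda^{-s}$.
\end{theorem}

\begin{proof}
Condition on a subsample satisfying \eqref{event}, and fix
$\lambda\in[\alpha,1]$. By \eqref{index}, $1\le B\le1/\omega_L$. Let $j$ be the
least positive integer with $2^{-j}\le\lambda/B$. Then $j\le j_0$ and
$2^{-j}\ge\lambda/(2B)$. Apply Proposition~\ref{oracle} with $h=Pw$ and
$f=f^\lambda$. Lemmas \ref{Lproj} and \ref{Lapp} give
$R\le C\varphi(\lambda)/\sqrt\lambda$ and
\[
\varepsilon\le C\sqrt{\alpha/\lambda}\,\psi(\alpha)\varphi(\lambda),\qquad
\int w(f-f_q)^2d\rho_S+\varepsilon^2+2^{-j}R^2\|\Omega^{-1/2}h\|_K^2
\le C\varphi^2(\lambda).
\]
Since $\beta\le\varkappa w$ and $n_0\ge n/(12\log(2/\delta))$, each block output
satisfies $\E\|\bar f-f_q\|_T^2\le Q$, where $Q$ has the form of the right-hand
side of \eqref{gen}.

We finish with the standard median argument. Call a block good if its squared
error is at most $(2e)^4Q$. The blocks are independent given $\z^\nu$, and each is
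bad with probability at most $(2e)^{-4}$. Thus $k_0/4$ or more are bad with
probability at most $2^{k_0}(2e)^{-k_0}\le\delta/2$. Suppose that fewer are bad.
At every $x$, at least $k_0/2$ outputs are as far from $f_q(x)$ as their median
is, and at least $k_0/4$ of these are good. Consequently
\[
\frac{k_0}4\,(f_\z(x)-f_q(x))^2\le\sum_{\text{good blocks}}(\bar f(x)-f_q(x))^2 ,
\]
and integration gives $\|f_\z-f_q\|_T^2\le4(2e)^4Q$. The last assertion follows
from \eqref{geo}, since $\sum_l\omega_l^s\le2$ and $\log t\le t^s/s$.
\end{proof}

\subsection{Refinement on the power scale}

\begin{corollary}\label{cor}
Let Assumptions \ref{Af}--\ref{Ab} hold with $\varphi(t)=t^\gamma$ and
$\psi(t)=t^\eta$, where $\gamma,\eta\in(0,1/2]$. Take $\omega_l=l^{-2/s}$ and put
\[
\lambda_0=\Bigl(\frac{\log(2/\delta)}n\Bigr)^{\frac1{2\gamma+s}},\qquad
\chi=\max\Bigl\{1,\frac{1+2\gamma}{1+2\eta}\Bigr\}.
\]
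If $\alpha\le\lambda_0^\chi$ and \eqref{size} holds, then with probability at
least $1-\delta$,
\begin{equation}\label{rate}
\|f_\z-f_q\|_T\le C\Bigl(\frac{\log(2/\delta)}n\Bigr)^{\frac\gamma{2\gamma+s}} .
\end{equation}
For $\eta=0$, when only $\|w\|_K\le1$ is assumed, \eqref{rate} holds with an extra
factor $\log_2(1/\alpha)$.
\end{corollary}

\begin{proof}
If $\eta>0$, then $B\le6\sum_{l\ge1}l^{2/s}4^{-\eta l}\le C$. If $\eta=0$, then
$B^s\le L^2$. Take $\lambda=\lambda_0$ in Theorem~\ref{main}. The middle term is
$\alpha^{1/2+\eta}\lambda_0^{\gamma-1/2}\le\lambda_0^{2\gamma}$, and
$\lambda_0^{-s}\log(2/\delta)/n=\lambda_0^{2\gamma}$.
\end{proof}

\begin{remark}\rm
For fixed $\delta$ and large $n$ the conditions of the corollary are met with
$\alpha\asymp\lambda_0^\chi$ and $\nu\asymp n^{\chi s/(2\gamma+s)}\log n$. This is
$o(n)$, because $\chi s\le(1+2\gamma)s<2\gamma+s$. For $\eta\ge\gamma$ it is the
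customary size $\lambda_0^{-s}\log n$. Alternatively, the single choice
$\alpha\asymp(n^{-1}\log^2n)^{1/s}$, $\nu=\lfloor n/2\rfloor$ meets them eventually
for every $\gamma$ and $\eta$. One and the same function $f_\z$ then attains
\eqref{rate} for each admissible target, with the smoothness $\gamma$ that $f_q$
has on that target.
\end{remark}

\section{The case of a rough Radon--Nikodym derivative}

We now allow $w$ to lie outside $\HK$. On the following scale,
Assumption~\ref{Ab} with $\psi(t)=t^\eta$ would correspond to $\sigma=1/2+\eta$.

\begin{assumption}\label{Arough}
Condition \eqref{comp} holds with $w=(J_SJ_S^*)^\sigma\mu_\beta$, where
$0<\sigma\le1/2$ and $\|\mu_\beta\|_S\le1$.
\end{assumption}

Fix $X,K,\rho_S$ satisfying Assumption~\ref{AK}, and $\gamma\in(0,1/2]$. Define
\[
\mathcal R_n=\inf_{\hat f}\,\sup\,\E\|\hat f-f_q\|_T^2 .
\]
The infimum is over all estimators based on $\z$. The supremum is over all
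$\rho(y|x)$ and $\rho_T$ satisfying Assumption~\ref{Arough} and
Assumption~\ref{Af} with $\varphi(t)=t^\gamma$.

\begin{theorem}\label{rough}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] We have
$\mathcal R_n\le C\bigl(n^{-2\gamma/(2\gamma+s)}+(n^{-1}\log^2n)^{\sigma/s}\bigr)$,
and this bound is attained without knowledge of $\rho_S$. If the estimator is
given $\beta$, the second term can be dropped.
\item[(ii)] For each $s\in(0,1)$ there are $X,K,\rho_S$ such that, for all
$\varkappa\ge\varkappa_0(s)$, Assumption~\ref{AK} holds and
\[
\mathcal R_n\ge c\bigl(n^{-2\gamma/(2\gamma+s)}+n^{-\sigma/s}\bigr).
\]
The first term remains a lower bound when $\beta\equiv1$ is known, both in
expectation and with probability at least $1/16$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{apB}. In part (ii), the first term is of the
classical kind (cf.\ \cite{CD}). The second uses the idea of hiding the target
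among randomly labeled source points, as in \cite{BU}.

\begin{proof}[Proof of (ii)]
Let $X$ be the Cantor set, identified with $\{0,1\}^{\mathbb N}$, and let $\rho_S$
be the fair-coin measure. Let $e_1=1,e_2,\dots$ be the Walsh functions, ordered so
that the first $D=2^k$ span the functions that are constant on the $D$ cells
determined by the first $k$ digits. Put
\[
K(x,x')=\sum_{j\ge1}\xi_je_j(x)e_j(x'),\qquad \xi_j=\xi_1j^{-1/s},\qquad
\sum_j\xi_j=1 .
\]
Since $|e_j|=1$, we have $\Ni(\lambda)=\sum_j\xi_j/(\xi_j+\lambda)=O(\lambda^{-s})$.
If $g$ is constant on the $D$ cells and $0<\vartheta\le1/2$, then
\begin{equation}\label{bern}
\|(J_SJ_S^*)^{-\vartheta}g\|_S\le\xi_1^{-1/2}D^{\vartheta/s}\|g\|_S .
\end{equation}
In both constructions we attach independent uniform signs to the cells, and write
$\epsilon(x)$ for the sign of the cell of $x$.

\emph{First term.} Let $\beta\equiv1$ and $w\equiv\xi_1$. Then
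Assumption~\ref{Arough} holds, and so does Assumption~\ref{Ab} for every $\psi$.
Let $D$ be the least power of two with $D\ge n^{s/(2\gamma+s)}$, and put
$a=D^{-\gamma/s}/4$. Let $y\in\{-1,1\}$ have mean $f_q(x)=a\epsilon(x)$.
Assumption~\ref{Af} follows from \eqref{bern}. Two laws of $\z$ that differ in one
sign have Kullback--Leibler divergence
$\frac nDa\log\frac{1+a}{1-a}\le3na^2/D\le3/16$. By Pinsker's inequality their
total variation distance is below $1/2$. As
$\frac12[(p-a)^2+(p+a)^2]\ge a^2$ for all $p$, the mean squared error of any
estimator at any $x$, averaged over the signs, is at least $a^2/2$. Truncating the
estimator to $[-a,a]$ does not increase its error and bounds the squared error by
$4a^2$. So the squared error is at least $a^2/4$ with probability at least $1/16$.
Finally, $a^2\ge cn^{-2\gamma/(2\gamma+s)}$.

\emph{Second term.} Split $X$ into halves $X_0,X_1$ by the first digit. Take
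$2n\le D<4n$ and $\tau=D^{-\sigma/s}$. Let
$y=f_q(x)=\epsilon(x)\mathbf 1_{X_0}(x)$, and consider the two targets with
\[
\beta_\pm=\tau\mathbf 1_{\{f_q=\pm1\}}+b_\pm\mathbf 1_{X_1},
\]
where $b_\pm\in[1,2]$ are normalizing constants. Applying \eqref{bern} to each
summand shows that Assumption~\ref{Arough} holds with $w=\beta_\pm/\varkappa$.
Almost everywhere for the respective target, $f_q$ equals the fixed element
$\pm\mathbf 1_{X_0}$ of $\HK$. The polar decomposition of $J_T$ then gives
Assumption~\ref{Af} with $\|\mu_q\|_T\le\|\mathbf 1_{X_0}\|_K$.

The sample is the same for both targets, and their two squared errors add up to
at least $\tau\int_{X_0}(\hat f-\epsilon)^2d\rho_S$. A given cell contains no
sample point with probability at least $1-n/D\ge1/2$. Its sign is then independent
of $\z$, so the mean squared error on it is at least one. Hence some signs and one
of the targets give risk at least $\tau/8\ge cn^{-\sigma/s}$.
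\end{proof}

\begin{corollary}
Put $\sigma_*=2\gamma s/(2\gamma+s)$. If $\sigma>\sigma_*$, the source sample alone
yields the rate that is minimax for known $\beta$. If $\sigma<\sigma_*$, then in
the setting of Theorem~\ref{rough}(ii) every source-only estimator is slower by a
power of $n$.
\end{corollary}

\begin{remark}\rm
The first construction shows that the order of \eqref{rate} in $n$ is optimal
under Assumptions \ref{Af}--\ref{Ab}, whatever unlabeled data are supplied. In
that construction $\|(J_T^*J_T)^{-r}K_x\|_K^2=\sum_j\xi_j^{1-2r}$, which is finite
for $s<1-2r$. Letting $s\uparrow1-2r$, we see that the exponent
$\gamma/(2\gamma+1-2r)$ is also optimal under the source conditions of \cite{MSS}.
\end{remark}

\section{Illustration}\label{sec:ex}

The first example shows why the estimator has to leave $\HK$. Let $\rho_S$ be
uniform on $X=\{0,1,2\}$, let $K(x,x')=(1+xx')/5$, and let $y=|x-1|$. Consider
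$\beta(x)=x$ and $\beta(x)=2-x$. On the support of either target $f_q$ is affine,
so Assumptions \ref{Af}--\ref{Ab} hold for all exponents. The two excess risks of
a function $f$ add up to $2\|f-f_q\|_S^2$, which is at least $4/9$ for affine $f$.
Thus any source-only estimator with values in $\HK$ has expected excess risk at
least $2/9$ on one of the targets, for every $n$.

The second example has the marginals and regression function of the experiments
in \cite{MSS}, with bounded noise. There $\HK=W_2^{3/4}(0,1)$, $\rho_T$ is
uniform, $\beta(x)=2\sqrt x\in\HK$, and $f_q$ is a piecewise polynomial with a
jump. The density of $\rho_S$ is at least $1/2$, so the interpolation inequality
$\|g\|_\infty\le C\|g\|_{L_2}^{1/3}\|g\|_K^{2/3}$ gives Assumption~\ref{AK} with
$s=2/3$. Since $f_q\in W_2^b$ for all $b<1/2$, every $\gamma<1/3$ is admissible.
Corollary~\ref{cor} with $\eta=0$ gives every rate exponent below $1/4$ without
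target data. The exponent $\gamma/(1+s)$ of \cite{MSS} is below $1/5$.

\section{Conclusions}

On the power scale of \cite{MSS}, the optimal error is $n^{-\gamma/(2\gamma+s)}$.
It is attained in polynomial time, and the minimal size of the additional samples
is zero. Information about the target becomes necessary when the smoothness of
$\beta$ falls below $2\gamma s/(2\gamma+s)$.

Some questions remain open. For a general kernel index function we give the bound
\eqref{gen} but do not prove it optimal. The arithmetic cost in Lemma~\ref{Lcost}
exceeds the $O(n\nu^2)$ of the Nystr\"om--Tikhonov method. We have no efficient
implementation of the estimator in Theorem~\ref{rough}(i), and for
$\sigma\le\sigma_*$ the two bounds of that theorem differ by a logarithmic factor.

\appendix
\section{Appendix. Proof of Auxiliary Statements}\label{apA}

\noindent\textbf{Proof of Lemma \ref{Lproj}.}
By \eqref{event}, $(tI+\hS)^{-1}\le2(tI+\Sigma)^{-1}$ for $t\ge\alpha$. The
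definition of the spectral projections therefore gives
\begin{equation}\label{proj}
P_l\le6\cdot2^{-l}(2^{-l}I+\Sigma)^{-1},\qquad
I-P\le4\alpha(\alpha I+\Sigma)^{-1}.
\end{equation}
The first inequality yields $\|P_lK_x\|_K^2\le d_l2^{-l}$, and hence
\[
\operatorname{rank}P_l\le2^l\tr(P_l\hS)
=\frac{2^l}\nu\sum_{x\in\z^\nu}\|P_lK_x\|_K^2\le d_l .
\]
Next, $\Sigma\le2(\alpha I+\hS)$, and $\hS\le\alpha I$ on the range of $I-P$. Thus
\begin{equation}\label{tail}
\|g-Pg\|_S^2\le4\alpha\|g-Pg\|_K^2,\qquad g\in\HK .
\end{equation}
By \eqref{index}, $t\langle w,(tI+\Sigma)^{-1}w\rangle_K\le\psi^2(t)$. So
\eqref{proj} gives $\|P_lw\|_K^2\le6\psi^2(2^{-l})$ and
$\|w-Pw\|_K^2\le4\psi^2(\alpha)$. Together with \eqref{tail} and $\|w\|_K\le1$,
this proves the remaining claims. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{Lapp}.}
Let $g=(\lambda I+J_T^*J_T)^{-1}J_T^*f_q$ and $f^\lambda=Pg$. By \eqref{comp} and
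\eqref{tail},
\[
\int w(f^\lambda-f_q)^2d\rho_S\le2\varkappa\|g-f_q\|_T^2+8\alpha\|g\|_K^2 .
\]
Also $\lambda(1+\|f^\lambda\|_K)^2\le2\lambda+2\lambda\|g\|_K^2$. Now use
$\alpha\le\lambda$, \eqref{index} and \eqref{tikh}. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{Ldet}.}
The feature space is the orthogonal sum of the spaces
$V_{l,k}=P_l\HK\otimes P_k\HK$ and $V_{l,0}=P_l\HK\otimes\mathbb R$, where
$1\le l,k\le L$. By Lemma~\ref{Lproj} and $|p_t|\le1$, for all $k\ge0$ we have
$\dim V_{l,k}\le d_ld_k$, and the diagonal block $A_{l,k}$ of $A/(n_0\tau)$ has
trace at most $d_ld_k\omega_l2^{-l-k}/\tau$. The logarithm is concave, and
$m\log(1+b/m)$ increases with $m$. Hence
\[
\log\det(I+A_{l,k})\le d_ld_k\log(1+\omega_l2^{-l-k}/\tau).
\]
The determinant of a positive definite matrix is at most the product of the
determinants of its diagonal blocks (Fischer's inequality). This proves the first
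claim.

For \eqref{geo}, put $z_k=2^{-k}/\tau$. Since
$\log(1+z)\le\min\{z,\frac2sz^{s/2}\}$,
\[
\sum_k2^{ks}\log(1+z_k)
\le\tau^{-s}\sum_k\min\{z_k^{1-s},\tfrac2sz_k^{-s/2}\}\le C\tau^{-s},
\]
as the sums over $z_k\le1$ and over $z_k>1$ are bounded by geometric series. Using
this with $2^l\tau/\omega_l$ in place of $\tau$, we get
$\D(\tau)\le C\sum_l2^{ls}(2^l\tau/\omega_l)^{-s}=C\tau^{-s}\sum_l\omega_l^s$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{Ldef}.}
Fix $t,x$ and write $F(p,y)=F_t(x,p,y)$. Since $\ell_\theta\le(y-p)^2/2\le2$,
dominated convergence shows that $F$ is continuous in $p$. It is also convex in
$y$. If $y\in\{-1,1\}$ has mean $p$, Hoeffding's lemma gives
$\E e^{u(y-p)}\le e^{u^2/2}$ for all real $u$. Hence
\[
\tfrac{1+p}2F(p,1)+\tfrac{1-p}2F(p,-1)\le1 .
\]
In particular $F(-1,-1)\le1$ and $F(1,1)\le1$, while $F(c,1)>1$ implies
$F(c,-1)\le1$. So the bisection preserves the inequalities $F(a,-1)\le1$ and
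$F(b,1)\le1$, and it stops by uniform continuity of $F(\cdot,-1)$. At that moment
convexity gives $F(b,y)\le1+1/n_0$ for all $|y|\le1$. The integral in \eqref{def}
equals the mass of $\Pi$ times $\prod_tF_t(x_t,p_t,y_t)$, so it is at most
$(1+1/n_0)^{n_0}\le e$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{Lcost}.}
The coordinates of all $PK_{x_i}$ and of $PK_x$ require $O(n\nu)$ kernel
evaluations and $O(n\nu^2)$ operations. Write $v=y-p$ and $u=u_\theta(x,p)$, so
that $e^{\ell_\theta}=e^{v^2/2}e^{-(v-u)^2/2}$. Thus $\Pi_t$ is a mixture of $j_0$
posteriors of Gaussian linear regression, with features $\Phi(x_i,p_i)$, responses
$y_i-p_i$ and unit noise. Under each component, $u$ has a mean $m$ that is affine
in $p$ and a variance $V$ that is quadratic in $p$. The integral of
$e^{\ell_\theta}$ over that component is
\[
(1+V)^{-1/2}\exp\Bigl\{\frac{v^2}2-\frac{(v-m)^2}{2(1+V)}\Bigr\}.
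\]
This formula evaluates $F_t$ and updates the mixture weights. The coefficients of
$m$ and $V$ cost $O(\nu^4)$ per step and component by rank-one updates in the
feature space. They cost $O(n^2)$ by updating a Cholesky factor of the regularized
Gram matrix.

It remains to count bisections. With $u'=\partial_pu$ we have
$|\partial_pe^{\ell_\theta}|=|(u'+1)(v-u)-v|\,e^{\ell_\theta}\le e^2(|u'|+3)$.
Since $\|\Phi\|^2\le2$, the $j$th component of $\Pi_t$ has covariance at most
$2^jI$ and mean of norm at most $3\cdot2^j$. As $\|\partial_p\Phi\|\le1$, the
function $F_t$ is $O(2^{j_0})$-Lipschitz in $p$. So $O(j_0+\log n)$ bisections
suffice. \qed

\section{Appendix. Proof of Theorem \ref{rough}(i)}\label{apB}

We test separately on each dyadic level set of the weight. Low levels are
expensive to describe, but they enter the risk with small coefficients.

\medskip\noindent\textbf{Parameters.}
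The squared error of $\bar f$ never exceeds $4$, so we may assume that $n$ is
large. Take $\nu=\lfloor n/2\rfloor$, a single block of length $n_0=n-\nu$, and
\[
L=\lfloor s^{-1}\log_2(n/\log^2n)\rfloor,\qquad
\lambda=n^{-1/(2\gamma+s)}\ge\alpha,\qquad i_0=\lceil\log_2n\rceil .
\]
We have $1=\int\beta\,d\rho_S\le\varkappa\|w\|_S\le\varkappa\|\Sigma\|^\sigma$.
Hence \eqref{size} holds with $\delta=1/n$, and the failure of \eqref{event}
contributes at most $2/n$ to the risk. Fix a subsample satisfying \eqref{event}.

Let $w_\alpha=(\alpha I+\Sigma)^{-1}J_S^*w$ and $h_0=Pw_\alpha$. By \eqref{tikh}
and \eqref{tail}, $\|w-h_0\|_S\le3\alpha^\sigma$. The function $t^{1-2\sigma}$ is
operator monotone, so \eqref{event} gives
\begin{equation}\label{heinz}
2^{-l(1-2\sigma)}\|P_lh_0\|_K^2
\le\langle w_\alpha,(\alpha I+\hS)^{1-2\sigma}w_\alpha\rangle_K
\le\tfrac32\langle w_\alpha,(\alpha I+\Sigma)^{1-2\sigma}w_\alpha\rangle_K\le2 .
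\end{equation}
The last step uses Assumption~\ref{Arough} and $(t/(t+\alpha))^{1+2\sigma}\le1$.

\medskip\noindent\textbf{Gaussian measures.}
For $g\in\Hn$ and positive numbers $v_l,z_l$, consider the pair of measures
$\Gamma=N(g,\sum_lv_lP_l)$ and $\Gamma^0=N(0,\sum_l(1+z_l)v_lP_l)$ on $\Hn$. By
Lemma~\ref{Lproj}, the value at any $x$ has variance at most $\sum_lv_ld_l2^{-l}$
under $\Gamma$. The formula for the divergence between Gaussian measures gives
\begin{equation}\label{KL}
\KL(\Gamma\|\Gamma^0)\le\frac12\sum_l\Bigl[d_l\log(1+z_l)
+\frac{\|P_lg\|_K^2}{(1+z_l)v_l}\Bigr].
\end{equation}
We shall use $z/(1+z)\le\log(1+z)\le\sqrt z$.

Let $(\Gamma_0,\Gamma_0^0)$ be the pair with $g=f^\lambda$, $z_l=2^{-l}/\lambda$ and
$v_l=1/(n\lambda(1+z_l))$. Write $[f]$ for the truncation of $f$ to $[-1,1]$, and
put $\Delta(x)=\int([f](x)-f_q(x))^2d\Gamma_0(f)\le4$. By \eqref{geo} the pointwise
variance is at most $C\lambda^{-s}/n=C\lambda^{2\gamma}$. Lemma~\ref{Lapp} and
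\eqref{KL} now give
\begin{equation}\label{fpart}
\int w\Delta\,d\rho_S\le C\lambda^{2\gamma},\qquad
\KL(\Gamma_0\|\Gamma_0^0)\le Cn\lambda^{2\gamma}.
\end{equation}
For $1\le i\le i_0$, let $(\Gamma_i,\Gamma_i^0)$ be the pair with
\[
g=h_0,\qquad v_l=\frac{4^{-i}2^l}{8Ld_l\log n},\qquad
z_l=16\cdot4^i\,2^{-2\sigma l}L\log n .
\]
The pointwise variance is at most $4^{-i}/(8\log n)$. By \eqref{heinz},
$\|P_lh_0\|_K^2\le d_lz_lv_l$. Therefore
\begin{equation}\label{hpart}
\KL(\Gamma_i\|\Gamma_i^0)\le\sum_ld_l\sqrt{z_l}\le C2^iH\log n,\qquad
H:=\sum_{l=1}^L2^{l(s-\sigma)} .
\end{equation}

\medskip\noindent\textbf{The estimator.}
Apply the forecasting rule with $\theta=(i,h,f)$ and
\[
u_\theta(x,p)=\mathbf 1_{\{h(x)\ge2^{-i}\}}\,([f](x)-p).
\]
The measure $\Pi$ gives mass $2^{-i}$ to the index $i\in\{1,\dots,i_0\}$ and, given
$i$, draws $(h,f)$ from $\Gamma_i^0\otimes\Gamma_0^0$. It depends only on $\z^\nu$,
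$n$, $\varkappa$ and the exponents.

By \eqref{def} and Jensen's inequality,
$\int\sum_t\ell_\theta(x_t,p_t,y_t)\,d\Pi'\le1+\KL(\Pi'\|\Pi)$ for every probability
measure $\Pi'\ll\Pi$. Let $\Pi'$ fix the index $i$ and draw $(h,f)$ from
$\Gamma_i\otimes\Gamma_0$. Put $w_i(x)=\Gamma_i\{h:h(x)\ge2^{-i}\}$. Taking
expectations and using \eqref{id} and convexity, as in Proposition~\ref{oracle},
we get
\[
\E\int w_i\bigl[(\bar f-f_q)^2-\Delta\bigr]d\rho_S
\le\frac2{n_0}\bigl(1+i+\KL(\Gamma_i\|\Gamma_i^0)+\KL(\Gamma_0\|\Gamma_0^0)\bigr).
\]
Multiply by $2^{-i}$ and sum over $i$. With $\tilde w=\sum_{i\le i_0}2^{-i}w_i$,
the bounds \eqref{fpart} and \eqref{hpart} give
\begin{equation}\label{sum}
\E\int\tilde w\bigl[(\bar f-f_q)^2-\Delta\bigr]d\rho_S
\le C\Bigl(\lambda^{2\gamma}+\frac{H\log^2n}n\Bigr).
\end{equation}

\medskip\noindent\textbf{Comparison of $\tilde w$ with $w$.}
By the Gaussian tail bound, $w_i\ge1-1/n$ where $h_0\ge\frac32\,2^{-i}$, and
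$w_i\le1/n$ where $h_0\le\frac12\,2^{-i}$. Put $h_+=\max\{h_0,0\}$. Summing a
geometric series gives $\tilde w\le4h_++1/n$. Keeping only the largest $2^{-i}$
that does not exceed $\frac23\min\{h_+,1\}$ gives
$\tilde w\ge\frac13\min\{h_+,1\}-1/n$; if there is no such $i\le i_0$, this lower
bound is negative. Since $0\le w\le1$, it follows that
\[
w\le3\tilde w+|w-h_0|+3/n,\qquad \tilde w\le4w+4|w-h_0|+1/n .
\]
Both $(\bar f-f_q)^2$ and $\Delta$ lie in $[0,4]$. Combining these inequalities
with \eqref{comp}, \eqref{fpart} and \eqref{sum}, we obtain
\[
\E\|\bar f-f_q\|_T^2\le C\Bigl(\lambda^{2\gamma}+\alpha^\sigma+\frac{H\log^2n}n\Bigr).
\]
If $\sigma<s$, then $H\le C\alpha^{\sigma-s}$ and $n^{-1}\log^2n\le\alpha^s$, so the
last term is at most $C\alpha^\sigma$. If $\sigma\ge s$, then $H\le L$ and the last
term is at most $C\lambda^{2\gamma}$. Since $\alpha\le2(n^{-1}\log^2n)^{1/s}$, the
first claim follows.

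If $\beta$ is given, use instead $\theta=f$, $\Pi=\Gamma_0^0$ and
$u_\theta=\varkappa^{-1}\beta\,([f]-p)$. As $0\le\beta/\varkappa\le w\le1$, the same
argument with $\Pi'=\Gamma_0$ gives
\[
\varkappa^{-1}\E\|\bar f-f_q\|_T^2\le\int w\Delta\,d\rho_S
+\frac2{n_0}\bigl(1+\KL(\Gamma_0\|\Gamma_0^0)\bigr)\le C\lambda^{2\gamma}.
\]
This proves the second claim. \qed

\end{document}
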